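# SHARP SEMIGROUP CLOSENESS FOR DIFFUSION-ALIGNED EMBEDDINGS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Diffusion-Aligned Embeddings (DAE) fit a random walk on an embedding to a random walk on the data by minimizing a relative entropy rate, the Path-KL. This paper asks how far apart the two semigroups can be when that loss is at most $\epsilon$. For arbitrary irreducible chains we prove the bound $8\sqrt{\epsilon\min(t,\tau)}$, where $\tau$ is the relaxation time of the embedded walk. It holds in a stronger norm than the DAE guarantee and does not involve the number of points or the jump rates.

For each reversible embedding generator, we then determine the worst case up to universal constants. Over all times it is $\min(1,\sigma\sqrt\epsilon+\epsilon\tau)$, where $\sigma^2$ is the largest integrated autocovariance of an observable bounded by one. When $\epsilon\tau\le1$, we obtain matching bounds at every finite horizon as well. For larger losses, our finite-horizon bounds for DAE generators match up to at most a logarithmic factor.

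## 1 INTRODUCTION

Biologists read a two-dimensional plot of cells at several scales. Nearby points suggest a common cell type, while distant groups suggest separate lineages. A useful guarantee for an embedding should say how much each of these scales can be distorted.

The DAE paper (DAE, n.d.) offers such a guarantee. In its picture, an ant walks on the data graph with generator $Q$ and on the embedded points with generator $\tilde Q$. Suppose the Path-KL between the walks is at most $\epsilon\le\bar\lambda$, where $\bar\lambda$ is the mean jump rate of $Q$. Its Theorems 2.3 and B.7 then give

$$\|e^{tQ}-e^{t\tilde Q}\|_{\infty\to1,\pi}\le(8+\sqrt2)\sqrt{\bar\lambda\epsilon}\,\min(t,C_3).\tag{1}$$

The weakness of (1) lies at long times. For $n$ points, the constant $C_3$ supplied by the proof is at least $\tau\sqrt{n-1}$, so the guarantee deteriorates as the dataset grows. There is also no accompanying lower bound to tell us which timescales are really at risk.

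We address this in three steps: (i) a dimension-free bound for arbitrary generators, (ii) matching upper and lower bounds for each individual embedding, and (iii) a counterpart for each reversible data graph. The second is our main result. It shows that when $\epsilon\tau\le1$, no change of the graph, directed or undirected, is worse by more than a constant factor than a reweighting of the point density. We state the guarantees in §2, illustrate them in §3, and prove them in the appendices.

### 1.1 RELATED WORK

Classical perturbation bounds assume that the generator or kernel error is small at every state, in a Lyapunov-weighted sense, or in operator norm (Mitrophanov, 2003; Rudolf & Schweizer, 2018; Negrea & Rosenthal, 2021). Zhang et al. (2021) treat two-time statistics under pointwise assumptions of this kind. The Path-KL controls only an average error.

For average errors, Girsanov's formula and Pinsker's inequality give the standard bound $\sqrt{2\epsilon t}$. Dupuis et al. (2016) developed variational bounds that remain useful at long times. Closest to our work are Guillin et al. (2009) and Birrell & Rey-Bellet (2020). The former bound total variation by Donsker–Varadhan information and the spectral gap. The latter, building on Lezaud (2001) and Gao et al. (2014), bound the bias of time averages. For a reversible reference chain, their Theorem 3 shows that the two *stationary laws* differ by $O(\sigma\sqrt\epsilon+\epsilon\tau)$.

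Combining that estimate with Pinsker's gives only $O(\sqrt{\epsilon\tau\log(1/\epsilon\tau)})$ for the semigroups when $\epsilon\tau$ is small. We show that the stationary rate holds for the transition operators at all times, that it is attained for every reversible reference chain, and how it changes at finite horizons.

## 2 SEMIGROUP GUARANTEES FROM THE PATH-KL

### 2.1 FORMAL SETTING

Let $Q,\tilde Q$ be irreducible generators on $n\ge2$ states, with stationary laws $\pi,\mu$ and semigroups $P_t,\tilde P_t$. Throughout, we assume

$$\mathcal E(Q\|\tilde Q):=\sum_{i\ne j}\pi_i\,\Phi(Q_{ij},\tilde Q_{ij})\le\epsilon,\qquad \Phi(a,b)=a\log\frac ab-a+b,$$

for some $\epsilon>0$. In DAE, $\tilde Q_{ij}$ is a positive function of the distance between embedded points. Every DAE generator $\tilde Q$ is therefore reversible and has positive off-diagonal entries.

We write $\|\cdot\|_{p,\pi}$ for the $L^p(\pi)$ norm and $\|\cdot\|_\pi$ when $p=2$. A *test function* is a real $f$ with $|f|\le1$, and $\|G\|_{\infty\to p,\pi}$ is the maximum of $\|Gf\|_{p,\pi}$ over test functions. Put $\Delta_t=P_t-\tilde P_t$. The error up to horizon $t\in(0,\infty]$ is

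$$D(t)=\sup_{0\le s<t}\|\Delta_s\|_{\infty\to1,\pi}.$$

The Dirichlet forms are $\mathcal D(u,v)=-\langle u,Qv\rangle_\pi$ and $\tilde{\mathcal D}(u,v)=-\langle u,\tilde Qv\rangle_\mu$, with repeated arguments written once. Let $\tilde\Pi f=\mu(f)$. The resolvents are $R_t=(I-tQ)^{-1}$ and $\tilde R_t=(I-t\tilde Q)^{-1}$, with $\tilde R_\infty=\tilde\Pi$. They run the walks for an exponential time of mean $t$. The relaxation time is

$$\tau=\inf\{t:\|\tilde P_t-\tilde\Pi\|_{L^2(\mu)\to L^2(\mu)}\le1/e\}.$$

For reversible $\tilde Q$, it is the inverse spectral gap. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide only universal constants.

### 2.2 A BOUND FOR ARBITRARY GENERATORS

**Theorem 2.1** (Dimension-Free Closeness). *For all $t\ge0$,*

$$\|P_t-\tilde P_t\|_{\infty\to2,\pi}\le8\sqrt{\epsilon\min(t,\tau)}.$$

Neither chain needs to be reversible. The norm dominates the one in (1), and the long-time bound is smaller by a factor of at least $\sqrt{\bar\lambda\tau(n-1)}$. Appendix A contains the proof.

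### 2.3 THE WORST CASE FOR A GIVEN EMBEDDING

Fix a reversible $\tilde Q$. The best possible guarantee for this generator is

$$\Omega(\epsilon,t)=\sup\{D(t):\mathcal E(Q\|\tilde Q)\le\epsilon\},$$

where $Q$ ranges over all irreducible generators. We compare it with a variational problem over a single function. Set $N_t(v)=\|(I-\tilde R_t)v\|_{1,\mu}$ and

$$\omega(\epsilon,t)=\max\{N_t(v^2):\|v\|_\mu\le1,\ \tilde{\mathcal D}(v)\le\epsilon\}.$$

Let $A(t)$ and $B(t)$ be the maxima of $N_t(v)$ and $N_t(v^2)$, respectively, over $v$ with $\mu(v)=0$ and $\tilde{\mathcal D}(v)\le1$. Finally, let

$$\sigma^2=\max_{|f|\le1}\int_0^\infty\langle f,(\tilde P_s-\tilde\Pi)f\rangle_\mu\,ds\le\tau.$$

**Theorem 2.2** (Optimal Semigroup Closeness). *Let $\tilde Q$ be reversible, $\epsilon>0$ and $t\in(0,\infty]$.*

*(a) We have*

$$\tfrac12\,\omega(\epsilon,t)\le\Omega(\epsilon,t)\lesssim\omega(\epsilon,t)+\epsilon\min(t,\tau).$$

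*(b) If $\epsilon\tau\le1$, or $t\ge\tau$, or $-\tilde Q$ has a positive eigenvalue between $\epsilon$ and $1/t$, then $\Omega(\epsilon,t)\asymp\omega(\epsilon,t)$.*

*(c) Explicitly,*

$$\Omega(\epsilon,\infty)\asymp\min(1,\sigma\sqrt\epsilon+\epsilon\tau)\quad\text{for every }\epsilon,$$

$$\Omega(\epsilon,t)\asymp\sqrt\epsilon\,A(t)+\epsilon B(t)\quad\text{for every }t,\text{ if }\epsilon\tau\le1.$$

*(d) If $q=\min_{i\ne j}\tilde Q_{ij}>0$, as in DAE, then in all cases*

$$\Omega(\epsilon,t)\gtrsim\min\Big(1,\frac{\epsilon\min(t,\tau)}{\log(e+\epsilon/q)}\Big).$$

**Interpretation** The proof shows that $\omega(\epsilon,t)=\sup_Q\|\pi\tilde R_t-\pi\|_1$, and that the density reweightings $Q_{ij}=\tilde Q_{ij}h_j/h_i$ suffice in this supremum. Thus $\omega$ records only how a whole population of walkers drifts, whereas $\Omega$ follows each starting point separately. Part (b) says that the two worst cases have the same order.

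*Proof sketch.* We split the error at time $t/2$ and separate slow modes from fast ones. A single energy estimate bounds both contributions by $\omega+\epsilon t$. For the lower bounds, we reweight the density using an eigenfunction modulated on a logarithmic scale. Appendices B and C give the full argument.

**Corollary 2.3** (Spectral Guarantee). *If $\tilde Q$ is reversible, then*

$$D(t)\lesssim\sqrt\epsilon\,\max_\lambda\min\big(t\sqrt\lambda,\,1/\sqrt\lambda\big)+\epsilon\min(t,\tau),$$

*where $\lambda$ ranges over the positive eigenvalues of $-\tilde Q$.*

For small $\epsilon t$, the Pinsker rate $\sqrt{\epsilon t}$ can therefore occur only when the embedding has an eigenvalue of order $1/t$.

### 2.4 THE WORST CASE FOR A GIVEN DATA GRAPH

Before an embedding is computed, only $Q$ is available. For reversible $Q$, define the analogue of $A(t)$ by

$$A_Q(t)=t\max_{|f|\le1}\sqrt{\mathcal D(R_tf)}.$$

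**Theorem 2.4** (Data-Dependent Closeness). *Let $Q$ be reversible and $0<t<\infty$. Every irreducible $\tilde Q$ with $\mathcal E(Q\|\tilde Q)\le\epsilon$ satisfies*

$$D(t)\lesssim\sqrt\epsilon\,A_Q(t)+\epsilon t.$$

*If $\sqrt\epsilon A_Q(t)\ge96\,\epsilon t$, some such generator has $D(t)\ge\frac13\sqrt\epsilon A_Q(t)$.*

Since $A_Q(t)\le t\sqrt{2\bar\lambda}$, this also recovers the order of the short-time part of (1). The generator in the lower bound need not come from a low-dimensional embedding. The proof is in Appendix D.

## 3 EXAMPLES

**Separated clusters** Let $\epsilon\ll1$ and $\bar\lambda\asymp1$. Suppose $\tilde Q$ is reversible and the spectrum of $-\tilde Q$ lies in $[0,\epsilon]\cup[1,\infty)$, with some positive eigenvalue in the first interval. Corollary 2.3 gives $D(t)\lesssim\sqrt\epsilon+\epsilon t$. At $t=\epsilon^{-1/2}$ this is $O(\epsilon^{1/2})$. Pinsker's inequality gives $O(\epsilon^{1/4})$, and (1) gives $O(1)$.

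**The additive term in (a) is needed** For two states with both rates equal to $q$, we have $\omega(\epsilon,t)\le2qt$. When $q\ll\epsilon\le1/t$, the lower bound in (d) is much larger.

**Reversibility matters** For reversible $\tilde Q$, part (b) gives $\Omega(\epsilon,\infty)\asymp\sup_Q\|\pi-\mu\|_1$. This fails for the directed $n$-cycle with unit rates and $\epsilon=n^{-2}$. Any admissible $Q$ has the same stationary flow $J$ on every edge, so

$$\epsilon\ge\sum_i(\sqrt J-\sqrt{\pi_i})^2\ge\operatorname{Var}_\mu\sqrt{\pi/\mu}.$$

Hence $\|\pi-\mu\|_1\le2/n$. However, $Q=(1+\frac1{2n})\tilde Q$ is admissible. At time $n^2$, the first Fourier multipliers of its semigroup and of $\tilde P_t$ stay bounded away from zero, and their ratio tends to $-1$. Thus $\Omega(\epsilon,\infty)\gtrsim1$.

**The relaxation time must be that of the embedding** On two states, take $Q_{12}=a$, $Q_{21}=1$ and $\tilde Q_{12}=\tilde Q_{21}=a$. As $a\to0$, the gap of $Q$ exceeds one and both $\bar\lambda$ and the Path-KL tend to zero. Yet $D(\infty)\ge\|\pi-\mu\|_1\to1$. In particular, $C_3$ in (1) cannot be a universal constant.

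## 4 CONCLUSION

For every reversible embedding generator, we determined the order of the time-uniform guarantee that a given Path-KL loss provides. We did the same at each finite horizon, except when $\epsilon\tau>1$, $t<\tau$, and no eigenvalue lies between $\epsilon$ and $1/t$. In that regime, our bounds for DAE generators differ by at most a factor of order $\log(e+\epsilon/q)$. Closing this gap, and finding matching bounds for each non-reversible $\tilde Q$, remain open.

## A FROM PATH-KL TO MEAN-SQUARE CLOSENESS

Put $h=\sqrt{\pi/\mu}$, so that $\|h\|_\mu=1$ and $\|u\|_\pi=\|hu\|_\mu$. A star denotes the adjoint in $L^2(\pi)$. Thus $Q^*$ generates the time reversal of the data walk.

If both chains start from $\pi$, Girsanov's formula says that the relative entropy of their path laws on $[0,r]$ is $r\,\mathcal E(Q\|\tilde Q)$ (see Pantazis & Katsoulakis, 2013, §III). By data processing,

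$$\mathrm{KL}(\nu\|\tilde\nu)\le\epsilon r,\qquad\nu_{ij}=\pi_iP_r(i,j),\quad\tilde\nu_{ij}=\pi_i\tilde P_r(i,j).\tag{2}$$

The next two lemmas collect standard estimates. Part (ii) of the first is the argument of Donsker & Varadhan (1975).

**Lemma A.1** (Local estimates). *For $r>0$ and every test function $f$:*

*(i) $\|\Delta_rf\|_\pi\le\sqrt{2\epsilon r}$.*

*(ii) $\langle h,(I-\tilde P_r)h\rangle_\mu\le\epsilon r$ and $\tilde{\mathcal D}(h)\le\epsilon$.*

*(iii) $\|h\tilde P_rf-\tilde P_r(hf)\|_\mu^2\le2\langle h,(I-\tilde P_r)h\rangle_\mu\le2\epsilon r$.*

*(iv) If $\tilde Q$ is reversible, then $\mathcal E(Q^*\|\tilde Q)=\mathcal E(Q\|\tilde Q)$.*

*Proof.* For (i), apply Pinsker's inequality to each row in (2).

Both marginals of $\nu$ equal $\pi$, so $\sum\nu_{ij}\log(h_j/h_i)=0$. Jensen's inequality gives

$$-\epsilon r\le\sum_{i,j}\nu_{ij}\log\frac{\tilde\nu_{ij}h_j}{\nu_{ij}h_i}\le\log\langle h,\tilde P_rh\rangle_\mu\le\langle h,\tilde P_rh\rangle_\mu-1.$$

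This is the first claim in (ii). Dividing by $r$ and letting $r\to0$ gives the second.

By Jensen's inequality and invariance of $\mu$, the left side of (iii) is at most $\sum\mu_i\tilde P_r(i,j)(h_i-h_j)^2=2\langle h,(I-\tilde P_r)h\rangle_\mu$.

For (iv), $Q$ and $Q^*$ have the same stationary law and exit rates. Using $\pi_jQ^*_{ji}=\pi_iQ_{ij}$ and detailed balance for $\tilde Q$, the two entropy rates differ by $2\sum_{i\ne j}\pi_iQ_{ij}\log(h_i/h_j)$. This vanishes because $\pi Q=0$. $\square$

**Lemma A.2** (Hellinger estimate). *Let $a,b$ be nonnegative arrays with $\sum_k\Phi(a_k,b_k)\le\delta$, and let $c$ be either $a$ or $b$. For every array $\psi$,*

$$\sum_k|a_k-b_k||\psi_k|\le2\sqrt\delta\Big(\sum_kc_k\psi_k^2\Big)^{1/2}+\delta\max_k|\psi_k|.$$

*Proof.* Entrywise, $(\sqrt a-\sqrt b)^2\le\Phi(a,b)$ and $|a-b|\le2\sqrt c\,|\sqrt a-\sqrt b|+(\sqrt a-\sqrt b)^2$. Apply Cauchy–Schwarz. $\square$

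*Proof of Theorem 2.1.* We use the familiar scheme of summing local errors under a contraction (see Schuh & Souttar, 2024), after multiplying by $h$. Let $x=\sqrt{\epsilon\tau}$. Lemma A.1(i) covers $t\le\tau$, and the trivial bound $2$ covers $x>1/4$. Assume $t>\tau$ and $x\le1/4$.

Write $\operatorname{sd}$ for standard deviation under $\mu$. Lemma A.1(ii) at $r=\tau$ gives $(1-e^{-1})\operatorname{sd}(h)^2\le x^2$. Hence $\operatorname{sd}(h)\le1.26x$ and $\mu(h)\ge0.94$.

For a test function $f$, put $\xi_r(f)=hP_rf-\tilde P_r(hf)$. Parts (i) and (iii) give $\|\xi_r(f)\|_\mu\le2\sqrt2\,x$ for $r\le\tau$. Moreover,

$$\xi_{r+\tau}(f)=\xi_\tau(P_rf)+\tilde P_\tau\xi_r(f).$$

Iterating, $\xi=\xi_t(f)$ satisfies $\operatorname{sd}(\xi)\le2\sqrt2\,x/(1-e^{-1})\le4.5x$.

To bound its mean, we use the invariance of $\pi$:

$$|\langle h,\xi\rangle_\mu|=|\langle h,(I-\tilde P_t)(hf)\rangle_\mu|\le(1+e^{-1})\operatorname{sd}(h)\le1.73x.$$

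Therefore

$$|\mu(\xi)|\le\frac{1.73x+\operatorname{sd}(h)\operatorname{sd}(\xi)}{\mu(h)}\le3.4x,$$

and so $\|\xi\|_\mu\le5.7x$. Finally, the first inequality in (iii) gives

$$\|h\tilde P_tf-\tilde P_t(hf)\|_\mu\le\sqrt{2(1+e^{-1})}\operatorname{sd}(h)\le2.1x.$$

Thus $\|\Delta_tf\|_\pi\le7.8x$. $\square$

## B SPLITTING THE ERROR BY TIMESCALE

This appendix does not assume reversibility. Fix $0<t<\infty$ and set

$$s=t/2,\quad\eta=\sqrt{\epsilon t},\quad R=R_t,\quad\tilde R=\tilde R_t,\quad F=P_s(I-R),\quad\tilde F=\tilde P_s(I-\tilde R).$$

If $U$ is a unit exponential variable, then $R=\mathbb EP_{tU}$ and $F=P_s-\mathbb EP_{s+tU}$, and likewise with tildes. Jensen's inequality gives $\sqrt{2\epsilon s}+\mathbb E\sqrt{2\epsilon(s+tU)}\le3\eta$. Averaging Lemma A.1 therefore yields, for test functions $f$,

$$\|(F-\tilde F)f\|_\pi\le3\eta,\quad\|h\tilde Ff-\tilde F(hf)\|_\mu\le3\eta,\quad\|h\tilde Rf-\tilde R(hf)\|_\mu\le\sqrt2\,\eta.\tag{3}$$

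**Lemma B.1** (Splitting). *With $K=t\|(Q-\tilde Q)\tilde R\|_{\infty\to1,\pi}$,*

$$\|\Delta_t\|_{\infty\to1,\pi}\le3K+\eta\|F^*\|_{\infty\to2,\pi}+\sqrt2\,\eta\|\tilde F\|_{\infty\to2,\pi}+\eta^2.$$

*Proof.* From $\Delta_t=P_s\Delta_s+\Delta_s\tilde P_s$ we obtain

$$\Delta_t=P_sR\Delta_s+\Delta_s\tilde R\tilde P_s+F\Delta_s+\Delta_s\tilde F.\tag{4}$$

We treat the first two terms with resolvent identities, as in the proof of the Trotter–Kato theorem (Pazy, 1983, §3.4):

$$\Delta_s\tilde R=\int_0^sP_{s-r}(Q-\tilde Q)\tilde R\tilde P_r\,dr,\qquad R-\tilde R=tR(Q-\tilde Q)\tilde R,$$

$$R\Delta_s=P_s(R-\tilde R)+\Delta_s\tilde R-(R-\tilde R)\tilde P_s.$$

The operators $P_r$ and $R$ contract $L^1(\pi)$, and $\tilde P_r$ contracts $L^\infty$. The three displayed operators therefore have norms at most $K/2$, $K$ and $5K/2$. So the first two terms of (4) contribute at most $3K$.

For the third term, Lemma A.1(i) gives $|\langle g,F\Delta_sf\rangle_\pi|\le\eta\|F^*g\|_\pi$ for test functions $f,g$.

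For the fourth, put $\psi=\tilde Ff$, so that $|\psi|\le2$. Apply Lemma A.2 to (2) with $r=s$ and $c=\nu$. Since the second marginal of $\nu$ is $\pi$, we get $\|\Delta_s\psi\|_{1,\pi}\le\sqrt2\,\eta\|\psi\|_\pi+\eta^2$. $\square$

**Lemma B.2** (Drift of the stationary law). *For $t\in(0,\infty]$, we have $\|\pi\tilde R_t-\pi\|_1\le2D(t)$.*

*Proof.* The function $m(r)=\|\pi\tilde P_r-\pi\|_1$ is subadditive, and $m(r)=\|\pi\Delta_r\|_1\le\|\Delta_r\|_{\infty\to1,\pi}$. For finite $t$, the left side is thus at most $\mathbb E\,m(tU)\le\mathbb E(1+U)D(t)=2D(t)$. For $t=\infty$, let $r\to\infty$ in $m(r)\le D(\infty)$. $\square$

## C PROOF OF THEOREM 2.2

Here $\tilde Q$ is reversible. With the symmetric weights $c_{ij}=\mu_i\tilde Q_{ij}$, we have $\tilde{\mathcal D}(v)=\frac12\sum_{i\ne j}c_{ij}(v_i-v_j)^2$. We abbreviate $\omega=\omega(\epsilon,t)$.

### C.1 THE VARIATIONAL PROBLEM

Define the norm $[v]=\max\big(\|v\|_\mu,\sqrt{\tilde{\mathcal D}(v)/\epsilon}\big)$. By definition, $N_t(v^2)\le\omega[v]^2$. Normalizing $u,v$ and using $4uv=(u+v)^2-(u-v)^2$ gives

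$$N_t(uv)\le2\omega[u][v].\tag{5}$$

Any function in the unit ball of this norm has the form $m+\sqrt\epsilon\,v$, where $m$ is a constant with $|m|\le1$, $\mu(v)=0$ and $\tilde{\mathcal D}(v)\le1$. Expanding its square gives

$$\omega\le2\sqrt\epsilon A(t)+\epsilon B(t).\tag{6}$$

If $\epsilon\tau\le1$, every such $v$ satisfies $[\sqrt\epsilon\,v]\le1$ by the Poincaré inequality. Using (5) with $u=1$, and then the definition of $\omega$, we obtain

$$\sqrt\epsilon A(t)\le2\omega,\qquad\epsilon B(t)\le\omega\qquad(\epsilon\tau\le1).\tag{7}$$

Let $f_\lambda$ denote the projection of $f$ onto the $\lambda$-eigenspace of $-\tilde Q$. Duality gives

$$A(t)^2=\max_{|f|\le1}\sum_{\lambda>0}\frac1\lambda\Big(\frac{t\lambda}{1+t\lambda}\Big)^2\|f_\lambda\|_\mu^2.\tag{8}$$

Hence $A(\infty)=\sigma$, and $A(t)\ge\sigma/2$ for $t\ge\tau$. Also $B(\infty)\le2\tau$, so (6) implies

$$\omega(\epsilon,\infty)\le2(\sigma\sqrt\epsilon+\epsilon\tau).\tag{9}$$

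**Lemma C.1** (Logarithmic modulation). *Every real $v$ satisfies $\langle v,(I-\tilde R_t)v\rangle_\mu\le6\omega[v]^2$. Consequently, for each positive eigenvalue $\lambda$ of $-\tilde Q$,*

$$\omega\ge\tfrac1{12}\min(1,\epsilon/\lambda)\min(1,t\lambda).\tag{10}$$

*Proof.* Let $\Theta$ have the hyperbolic secant law, so that $\mathbb Ee^{\mathrm i\Theta y}=1/\cosh y$ and $\mathbb E\Theta^2=1$. Define

$$\psi=v|v|^{1+\mathrm i\Theta},\qquad g=\operatorname{sgn}(v)|v|^{-\mathrm i\Theta},$$

both equal to zero where $v=0$. If $v_iv_j\ne0$, then

$$\operatorname{Re}\,(\psi_i-\psi_j)(g_i-g_j)=(v_i^2+v_j^2)\big(1-\operatorname{sgn}(v_iv_j)\cos(\Theta\log|v_i/v_j|)\big).$$

The cosine has mean $2|v_iv_j|/(v_i^2+v_j^2)$. The left side therefore has mean $(v_i-v_j)^2$, and this also holds when $v_iv_j=0$. Summing against the symmetric weights $\frac12\mu_i\tilde R_t(i,j)$ gives

$$\langle v,(I-\tilde R_t)v\rangle_\mu=\mathbb E\operatorname{Re}\,\mu\big(g\,(I-\tilde R_t)\psi\big)\le\mathbb E\,N_t(\psi).$$

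The map $y\mapsto|y|^{1+\mathrm i\Theta}$ vanishes at zero and is $\sqrt{1+\Theta^2}$-Lipschitz. Applying (5) to its real and imaginary parts gives $N_t(\psi)\le4\omega\sqrt{1+\Theta^2}\,[v]^2$. The mean of this bound is at most $4\sqrt2\,\omega[v]^2\le6\omega[v]^2$.

For (10), take a normalized eigenfunction $v$. Then $[v]^2=\max(1,\lambda/\epsilon)$ and $\langle v,(I-\tilde R_t)v\rangle_\mu=t\lambda/(1+t\lambda)$. $\square$

### C.2 UPPER BOUNDS

**Proposition C.2** (Finite times). *For $0<t<\infty$, we have $\|\Delta_t\|_{\infty\to1,\pi}\le43(\epsilon t+2\omega)$.*

*Proof.* Use the notation of Appendix B and put $z=1+2\omega/\eta^2$. For a test function $f$, let $u=\tilde Rf$. Then $|u|\le1$ and $-t\tilde Qu=(I-\tilde R)f$.

*Energy of $hu$.* Expanding each summand gives the classical ground-state identity

$$\tilde{\mathcal D}(hu)=\tilde{\mathcal D}(h^2u,u)+\tfrac12\sum_{i\ne j}c_{ij}u_iu_j(h_i-h_j)^2.$$

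Lemma A.1(ii) bounds the last term by $\epsilon$ and gives $[h]=1$. By self-adjointness and (5),

$$t\,\tilde{\mathcal D}(h^2u,u)=\langle(I-\tilde R)(h\cdot hu),f\rangle_\mu\le2\omega[hu].$$

Since also $\|hu\|_\mu\le1$, we obtain $[hu]^2\le1+(z-1)[hu]$. Hence $[hu]\le z$.

*Slow modes.* The identity $h_i(u_j-u_i)=(h_ju_j-h_iu_i)-u_j(h_j-h_i)$ gives

$$\Big(\sum_{i\ne j}\pi_i\tilde Q_{ij}(u_j-u_i)^2\Big)^{1/2}\le\sqrt{2\epsilon}\,(z+1).$$

Apply Lemma A.2 to the arrays $\pi_iQ_{ij}$ and $\pi_i\tilde Q_{ij}$, with $\psi_{ij}=u_j-u_i$. This gives

$$K\le t\big(2\sqrt2\,\epsilon(z+1)+2\epsilon\big)\le8\eta^2z.$$

*Fast modes.* For $y\ge0$, we have $(1+y)e^{-y/2}\le5/4$ and $y/(1+y)\le\min(1,\sqrt y/2)$. The spectral theorem and (3) give

$$\begin{aligned}\|\tilde Ff\|_\pi&\le3\eta+\tfrac54\|(I-\tilde R)\tilde R(hf)\|_\mu\\&\le3\eta+\tfrac54\big(\sqrt2\,\eta+\|(I-\tilde R)(hu)\|_\mu\big)\\&\le3\eta+\tfrac54\big(\sqrt2\,\eta+\eta z/2\big)\le6\eta z.\end{aligned}$$

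By Lemma A.1(iv), the first inequality of (3) also applies to $Q^*$. Thus $\|F^*f\|_\pi\le9\eta z$.

Lemma B.1 now bounds the error by $(24+9+6\sqrt2+1)\eta^2z\le43\eta^2z$. $\square$

**Proposition C.3** (All times). *We have $D(\infty)\lesssim\beta$, where $\beta=\sigma\sqrt\epsilon+\epsilon\tau$.*

*Proof.* Since $[h]=1$, (9) gives $\|\pi-\mu\|_1=N_\infty(h^2)\le2\beta$.

We must bound $\langle g,\Delta_tf\rangle_\pi$ for $t>0$ and test functions $f,g$. The operator $\Delta_t$ annihilates constants, and

$$|\pi(\Delta_tf)|=|(\pi-\mu)(f-\tilde P_tf)|\le4\beta.$$

After centering and halving $f$ and $g$, we may therefore assume $\mu(f)=\mu(g)=0$. With $s=t/2$, reversibility gives

$$\langle g,\Delta_tf\rangle_\pi=\big(\langle P_s^*g,P_sf\rangle_\pi-\langle\tilde P_sg,\tilde P_sf\rangle_\pi\big)+(\pi-\mu)\big(\tilde P_sg\cdot\tilde P_sf-g\,\tilde P_tf\big).$$

The last term has absolute value at most $4\beta$.

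By (8) and $e^{-t\lambda}\le1/(t\lambda)$, we have $\|\tilde P_sf\|_\mu\le\sigma/\sqrt t$. The Poincaré inequality gives $\|h-\mu(h)\|_\mu\le\sqrt{\epsilon\tau}$. Hence

$$\|\tilde P_sf\|_\pi\le\sigma/\sqrt t+\sqrt{\epsilon\tau},$$

and the same holds for $g$.

Let $\delta=8\sqrt{\epsilon\min(t,\tau)}$. Theorem 2.1, applied to $Q$ and $Q^*$, bounds both $\|(P_s-\tilde P_s)f\|_\pi$ and $\|(P_s^*-\tilde P_s)g\|_\pi$ by $\delta$. The difference of inner products above is therefore at most $2\delta(\sigma/\sqrt t+\sqrt{\epsilon\tau})+\delta^2\lesssim\beta$ in absolute value. $\square$

### C.3 COMPLETING THE PROOF

*Upper bound in (a).* Suppose $t\le\tau$. For $0<r\le t$, the identity

$$I-\tilde R_r=\big(I-(1-r/t)\tilde R_r\big)(I-\tilde R_t)$$

gives $\omega(\epsilon,r)\le2\omega(\epsilon,t)$. Apply Proposition C.2 at each such $r$.

For $t>\tau$, use Proposition C.3. If $\epsilon\tau\le1$, then $\sigma\sqrt\epsilon\le2\sqrt\epsilon A(t)\le4\omega$ by (7). Otherwise $\sigma\sqrt\epsilon\le\sqrt{\epsilon\tau}\le\epsilon\tau$.

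*Lower bound in (a).* For any positive $h$ with $\|h\|_\mu=1$, the Doob transform with off-diagonal rates $Q^h_{ij}=\tilde Q_{ij}h_j/h_i$ is reversible for $\pi=h^2\mu$. Its cost is

$$\mathcal E(Q^h\|\tilde Q)=\sum_{i\ne j}c_{ij}\Big(h_ih_j\log\frac{h_j}{h_i}-h_ih_j+h_i^2\Big)=\tilde{\mathcal D}(h),\tag{11}$$

because the logarithmic terms cancel in pairs.

Given $[v]\le1$ and $0<r<1$, take $h=(rv^2+1-r\|v\|_\mu^2)^{1/2}$. This is a positive $1$-Lipschitz function of $v$, so $Q^h$ is admissible. Lemma B.2 gives

$$rN_t(v^2)=N_t(h^2)=\|\pi\tilde R_t-\pi\|_1\le2\Omega(\epsilon,t).$$

Let $r\to1$ and maximize over $v$. Together with Lemma A.1(ii), this construction also proves the identity $\omega=\sup_Q\|\pi\tilde R_t-\pi\|_1$ stated in §2.3.

*Part (b).* Apply (10) with $\lambda=1/\tau$ in the first two cases, and with the given eigenvalue in the third. Each time, $\omega\gtrsim\min(1,\epsilon\min(t,\tau))$. The claim follows from (a) and $\Omega\le2$.

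*Part (c).* The second formula follows from (b), (6) and (7). For the first, the upper bound is Proposition C.3 together with $\Omega\le2$. For the lower bound, (10) gives $\omega(\epsilon,\infty)\gtrsim\min(1,\epsilon\tau)$. When $\epsilon\tau\le1$, (7) also gives $\omega(\epsilon,\infty)\ge\sigma\sqrt\epsilon/2$.

*Part (d).* If $\epsilon\tau\le8$, use (a) and (10) with $\lambda=1/\tau$. Assume now that $\epsilon\tau>8$.

Let $\phi$ be an eigenfunction of $-\tilde Q$ for $1/\tau$. Its positive and negative parts are nonzero, and $\tilde{\mathcal D}(\phi_\pm)\le\pm\tilde{\mathcal D}(\phi_\pm,\phi)=\|\phi_\pm\|_\mu^2/\tau$. Thus

$$v=\frac1{\sqrt2}\Big(\frac{\phi_+}{\|\phi_+\|_\mu}-\frac{\phi_-}{\|\phi_-\|_\mu}\Big)$$

has $\|v\|_\mu=1$, $\tilde{\mathcal D}(v)\le2/\tau$ and $\mu(v|v|)=0$. Perturb it slightly so that it vanishes nowhere, while $\|v\|_\mu=1$, $\tilde{\mathcal D}(v)\le3/\tau$ and $|\mu(v|v|)|\le1/2$.

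Set $h=|v|$, $f=\operatorname{sgn}v$ and $\pi=h^2\mu$, and let $\Pi$ denote averaging under $\pi$. By (11), $Q^h$ has cost at most $3/\tau\le\epsilon$. Its Dirichlet form at $f$ is

$$\tfrac12\sum_{i\ne j}c_{ij}h_ih_j(f_i-f_j)^2\le\tilde{\mathcal D}(v)\le3/\tau.$$

For $r=\min(t,\tau)/6$, it follows that

$$\langle f,(e^{rQ^h}-\Pi)f\rangle_\pi\ge1-3r/\tau-\tfrac14\ge\tfrac14.\tag{12}$$

Now add resets. Put $\ell=\log(e+\epsilon/q)$, $\rho=\epsilon/(8\ell)$ and $Q'=Q^h+\rho(\Pi-I)$. To bound the cost, we use

$$\Phi(a+d,b)\le2\Phi(a,b)+2d\log(1+d/b)\qquad(a,d\ge0,\ b>0).$$

Indeed, $G(y)=\Phi(b+y,b)=\int_0^y\log(1+x/b)\,dx$ is convex and increasing for $y\ge0$, with $G(2y)\le4G(y)$ and $G(d)\le d\log(1+d/b)$. Thus $G(y+d)\le2G(y)+2G(d)$, which covers $a\ge b$. For $a<b$, use $\Phi(a+d,b)\le\max(\Phi(a,b),G(d))$.

The chain $Q'$ also has stationary law $\pi$. Taking $d=\rho\pi_j$ gives $\mathcal E(Q'\|\tilde Q)\le6/\tau+2\rho\ell\le\epsilon$. Moreover,

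$$e^{rQ^h}-e^{rQ'}=(1-e^{-\rho r})(e^{rQ^h}-\Pi).$$

Both generators are admissible, so (12) and the triangle inequality give $2\Omega(\epsilon,t)\ge(1-e^{-\rho r})/4$. This proves (d). $\square$

*Proof of Corollary 2.3.* For every $v$,

$$\big((I-\tilde R_t)v^2\big)_i=2v_i\big((I-\tilde R_t)v\big)_i-\sum_j\tilde R_t(i,j)(v_j-v_i)^2.$$

If $[v]\le1$, this identity and the spectral theorem give

$$N_t(v^2)\le2\|(I-\tilde R_t)v\|_\mu+2\langle v,(I-\tilde R_t)v\rangle_\mu\le2\sqrt\epsilon\max_{\lambda}\frac{t\sqrt\lambda}{1+t\lambda}+2\epsilon\min(t,\tau).$$

Apply Theorem 2.2(a). $\square$

## D PROOF OF THEOREM 2.4

Now $Q$ is reversible and $\tilde Q$ is arbitrary. Use the notation of Appendix B and write $|v|_Q=\sqrt{\mathcal D(v)}$. For a test function $f$, put $u=Rf$, $\tilde u=\tilde Rf$ and $w=\tilde u-u$. Then $|w|\le2$ pointwise, and

$$(I-tQ)w=t(\tilde Q-Q)\tilde u.\tag{13}$$

Lemma A.2, with weights $\pi_iQ_{ij}$, gives

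$$\|(Q-\tilde Q)\tilde u\|_{1,\pi}\le3\sqrt\epsilon\,|\tilde u|_Q+2\epsilon.\tag{14}$$

Pairing (13) with $w$ yields $|w|_Q^2\le6\sqrt\epsilon(|u|_Q+|w|_Q)+4\epsilon$. By Young's inequality, $|w|_Q^2\le12\sqrt\epsilon|u|_Q+44\epsilon$. Therefore

$$|w|_Q\le\tfrac14|u|_Q+24\sqrt\epsilon.\tag{15}$$

*Upper bound.* By (14) and (15), $K\lesssim\sqrt\epsilon A_Q(t)+\epsilon t$. Since $F=F^*$ and $ye^{-y/2}\le\sqrt y$, the spectral theorem gives

$$\|F^*f\|_\pi\le\sqrt t\,|u|_Q\le A_Q(t)/\sqrt t.$$

By (3), $\|\tilde Ff\|_\pi\le A_Q(t)/\sqrt t+3\eta$. Lemma B.1 then gives $\|\Delta_t\|_{\infty\to1,\pi}\lesssim\sqrt\epsilon A_Q(t)+\epsilon t$. The spectral theorem also shows that $A_Q$ is nondecreasing, so the same bound holds for $D(t)$.

*Lower bound.* Choose $f$ attaining $A_Q(t)$. The hypothesis reads $|u|_Q\ge96\sqrt\epsilon$. Define

$$\theta=\frac{\sqrt{\epsilon/2}}{|u|_Q},\qquad\tilde Q_{ij}=Q_{ij}\big(1+\theta(u_j-u_i)\big)\quad(i\ne j).$$

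Here $|\theta(u_j-u_i)|\le1/2$, so $\tilde Q$ is an irreducible generator. Since $y-\log(1+y)\le y^2$ for $|y|\le1/2$, we have $\mathcal E(Q\|\tilde Q)\le2\theta^2|u|_Q^2=\epsilon$.

Now (15) gives $|w|_Q\le|u|_Q/2$. Averaging (13) under $\pi$,

$$(\pi\tilde R-\pi)(f)=\pi(w)=2t\theta\,\mathcal D(u,\tilde u)\ge t\theta|u|_Q^2=\sqrt{\epsilon/2}\,A_Q(t).$$

Lemma B.2 gives $D(t)\ge\frac13\sqrt\epsilon A_Q(t)$. $\square$
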